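# Variance Reduction is Optimal in Bits for High-Dimensional Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated variance reduction minimizes a strongly convex average of $n$ smooth convex functions with $O((n+\sqrt{n\kappa})\ln(1/\epsilon))$ gradients, where $\kappa$ is the condition number. The known matching lower bounds restrict how the functions are accessed or how iterates are formed. We instead give each function to a party that knows it completely and has unlimited computing power, and count only the bits that the parties exchange. For $n\ge2$, accuracy $\epsilon\le(n\kappa)^{-C}$ and dimension $d\ge\epsilon^{-C}$, where $C$ is an absolute constant, we prove that $\Theta(d(n+\sqrt{n\kappa})\ln(1/\epsilon))$ bits are necessary and sufficient. The lower bound holds for quadratic functions and for randomized protocols with any number of rounds. In this regime, it follows that a method storing a constant number of vectors, with $O(\ln(1/\epsilon))$ bits per coordinate, needs $\Omega(n+\sqrt{n\kappa})$ visits to the components, even if each visit reveals an entire component.

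## 1 Introduction

Many learning problems require an approximate solution of

$$\min_{w\in\mathbb R^d}P(w),\qquad P(w):=\frac1n\sum_{i=1}^n\psi_i(w).\tag{1}$$

We assume that each $\psi_i$ is convex with a $1$-Lipschitz gradient, that $\|\nabla\psi_i(0)\|\le1$, and that $P$ is $\gamma$-strongly convex. Let $\kappa=1/\gamma$ and $w_*=\arg\min P$. The goal is a point $\hat w$ with $P(\hat w)-P(w_*)\le\epsilon$.

The SVRG method of Johnson and Zhang [2013] keeps a snapshot $\tilde w$ and uses the update

$$w\leftarrow w-\eta\big(\nabla\psi_i(w)-\nabla\psi_i(\tilde w)+\nabla P(\tilde w)\big)\tag{2}$$

with a random index $i$. It halves the error with $O(n+\kappa)$ gradients and stores only a few vectors. Acceleration improves the count to $O(n+\sqrt{n\kappa})$ with storage of the same order [Allen-Zhu, 2017]. Following Agarwal and Bottou [2015], Woodworth and Srebro [2016] showed that this dependence is optimal for gradient and proximal oracles.

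However, a program that loads a block of training data has the whole function $\psi_i$ in hand. It may solve local problems, sketch the Hessian, or compute hashes. With such access and unlimited storage, $n$ visits suffice [Arjevani et al., 2020]. Oracle bounds therefore leave a basic question about SVRG unanswered: how fast can a method be if its only restriction is small storage? Memory lower bounds for gradient oracles [Marsden et al., 2022, Menart et al., 2026] do not cover this kind of access either.

We answer the question by determining how many bits must pass between the components. Tsitsiklis and Luo [1987] introduced this problem for two parties and proved a lower bound of order $d\ln(1/\epsilon)$. Korhonen and Alistarh [2021] obtained essentially $nd\ln(1/\epsilon)$ for $n$ parties. These bounds do not grow with $\kappa$. Vempala et al. [2020] gave bounds in terms of the dimension and the input precision.

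Lower bounds that grow like $\sqrt\kappa$ are known when the iterates obey a span condition [Arjevani and Shamir, 2015, Lee et al., 2017, He et al., 2023], and when a quadratic is accessed through matrix-vector products [Simchowitz et al., 2018, Braverman et al., 2020]. To our knowledge, the dependence on $\kappa$ was open for unrestricted protocols, even for $n=2$.

Our results concern high accuracy and high dimension:

$$n\ge2,\qquad\kappa\ge1,\qquad0<\epsilon\le(n\kappa)^{-C},\qquad d\ge\epsilon^{-C}.\tag{3}$$

Here $C$ is a large absolute constant that we have not tried to optimize. Under (3), the paper establishes three things.

- Every randomized protocol needs $\Omega(d(n+\sqrt{n\kappa})\ln(1/\epsilon))$ bits, even for quadratic components. This is the main result.
- A quantized accelerated form of SVRG matches the bound up to a constant factor. This part adapts known methods.
- A method with $S$ bits of storage that makes $T$ visits must have $TS=\Omega(d(n+\sqrt{n\kappa})\ln(1/\epsilon))$, whatever it computes during a visit.

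## 2 Variance Reduced Gradient in Bits

In a *protocol*, party $i$ knows $\psi_i$, and the parties write bits on a public board. The board and a shared random string determine who writes next. The written bit may be any measurable function of the board, the random string, and the writer's component. The output $\hat w$ is a function of the final board and the random string.

A protocol *uses $B$ bits* if it never writes more than $B$. It *solves* an instance if $P(\hat w)-P(w_*)\le\epsilon$ with probability at least $2/3$. A lower bound in this model also applies to a server and $n$ workers, even when the server's messages are free.

To run (2) on the board, we quantize gradient differences. Let $\tau=2^{-d}$. Given $v\in\mathbb R^d$, let $s$ be the smallest power of two with $s\ge\max(\|v\|,\tau)$. Define $\mathcal Q(v)$ by rounding each coordinate, randomly and without bias, to an adjacent multiple of $s/(4\sqrt d)$, as in Alistarh et al. [2017]. Then

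$$\mathbb E\,\mathcal Q(v)=v,\qquad\mathbb E\|\mathcal Q(v)-v\|^2\le\frac{\|v\|^2+\tau^2}{16}.\tag{4}$$

The absolute values of the integer multipliers sum to at most $5d$. Thus $\mathcal Q(v)$ takes $O(d)$ bits, plus the bits for the exponent of $s$.

Figure 1 gives the protocol. The public vector $h_i$ predicts $\nabla\psi_i(\tilde w)$, and only prediction errors are written. The method combines random snapshots [Kovalev et al., 2020] with accelerated compression of gradient differences [Li et al., 2020, He et al., 2023].

> **Procedure Quantized Accelerated SVRG**
>
> **Parameters** $\theta=\min(1/2,\sqrt{n/\kappa})$, $\eta=1/(12\theta)$, number of iterations $m$
>
> **Initialize** $z=\tilde w=h_1=\dots=h_n=0$
>
> **Iterate** $m$ times:
> 1. Set $w=\theta z+(1-\theta)\tilde w$ and draw $i$ uniformly.
> 2. Party $i$ writes $q=\mathcal Q(\nabla\psi_i(w)-h_i)$. Set $v=q+\frac1n\sum_jh_j$.
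> 3. Replace $z$ by $(z+\eta\gamma w-\eta v)/(1+\eta\gamma)$. Set $y=\theta z+(1-\theta)\tilde w$.
> 4. With probability $1/n$, *refresh*: set $\tilde w=y$, and let every party $j$ write $\mathcal Q(\nabla\psi_j(y)-h_j)$ and add it to $h_j$.
>
> **Output** $\tilde w$

Figure 1: Accelerated SVRG with quantized messages

## 3 Analysis

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. All implied constants are absolute.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds under (3). Suppose that a protocol uses $B$ bits and solves every instance of (1) whose components are quadratic with $\gamma I\preceq\nabla^2\psi_i\preceq I$. Then*

$$B\ge c\,d\,(n+\sqrt{n\kappa})\ln(1/\epsilon).$$

The proof follows the conditional means of random Hessians given the board. The first lemma says that every protocol leaves these means in an almost triangular form. We prove it in Section 4.

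**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$, $b\ge1$ and $0<\zeta<1$, and let $d\ge(C_0nb/\zeta)^{42}$ be a multiple of $n$. Fix a unit vector $u\in\mathbb R^d$. Let the parties hold independent, uniformly random orthogonal projections $R_1,\dots,R_n$ of rank $d/n$.*

*Any deterministic protocol using $bd$ bits can be augmented with extra messages so that, with probability at least $0.9$, the matrices $H_i=\mathbb E[R_i\mid\text{final board}]$ satisfy*

$$\sum_i\|H_i-I/n\|_F^2\le C_0b\tag{5}$$

*and have the following representation. On a finite-dimensional Euclidean space containing $\mathbb R^d$, there are symmetric operators $M_i$ and mutually orthogonal projections $E_i$ with $\sum_iE_i=I$ such that:*

*(a) $\|M_i-(H_i-I/n)\oplus0\|\le\zeta$;*

*(b) $(I-E_i)M_i(I-E_i)=0$;*

*(c) $N=\sum_iE_iM_i(I-E_i)$ is nilpotent, and $N^\top u=0$.*

The second lemma says that powers of a nilpotent operator decay quickly if it has few large singular values. Its proof is a standard determinant argument; see Gohberg and Krein [1969].

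**Lemma 2.** *Let $K$ be a nilpotent matrix with $\|K\|\le2$ and at most $r$ singular values above $1/8$. Then $\|K^k\|\le2^{17r+1-k}$ for all $k\ge0$.*

*Proof.* Write $K=K_0+K_1$ with $\operatorname{rank}K_0\le r$, $\|K_0\|\le2$ and $\|K_1\|\le1/8$. For complex $|z|\le4$, we have $\|(I-zK_1)^{-1}\|\le2$ and

$$I-zK=(I-zK_1)(I-Y(z)),\qquad Y(z)=z(I-zK_1)^{-1}K_0.$$

The matrix $Y(z)$ has rank at most $r$ and norm at most $16$. Hence the analytic function $\phi(z)=\det(I-Y(z))$ satisfies $\phi(0)=1$ and $|\phi|\le17^r$. It has no zeros because $K$ is nilpotent. Harnack's inequality for the nonnegative harmonic function $r\ln17-\ln|\phi|$ gives $|\phi(z)|\ge17^{-2r}$ on $|z|=2$.

At most $2r$ singular values of $I-Y(z)$ differ from $1$, and each is at most $17$. The smallest is therefore at least $17^{-4r}$ on this circle, where

$$\|(I-zK)^{-1}\|\le2\cdot17^{4r}\le2^{17r+1}.$$

Cauchy's estimate for the coefficients of $\sum_kz^kK^k$ proves the claim. □

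*Proof of Theorem 1.* For each input distribution below, we fix the random string so that the protocol is deterministic and succeeds with probability at least $2/3$ over the input.

**The term $n$.** Let $\psi_i(w)=\|w\|^2/2-u_i^\top w$, with $u_i$ independent and uniform in the unit ball. The inputs leading to a given board form a product set. Let $p_i$ be the probability of its $i$-th factor.

Given the board and the other inputs, success confines $u_i$ to a ball of radius $n\sqrt{2\epsilon}$. If the conditional success probability of the board is at least $1/3$, then for every $i$,

$$p_i\le3(n\sqrt{2\epsilon})^d\le\epsilon^{d/4}/3.$$

Such boards have total probability at least $1/3$, and there are at most $2^B$ of them. Thus $2^B\ge\epsilon^{-nd/4}$. This proves the theorem for $\kappa=O(n)$, so from now on we assume that $\kappa/n$ exceeds a sufficiently large constant.

**The hard instance.** We may assume that $n$ divides $d$, by giving any leftover coordinates only the regularizer below. With $R_i$ and $u$ as in Lemma 1, let

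$$\psi_i(w)=\frac{1-\gamma}2\,w^\top R_iw+\frac\gamma2\|w\|^2-\frac{1-\gamma}n\,u^\top w.\tag{6}$$

Set $\lambda=n/(\kappa-1)$ and $\zeta=\sqrt\epsilon/\kappa$, and let $x$ be the output. Since $\|\nabla P(x)\|^2\le2[P(x)-P(w_*)]$, success implies

$$\Big\|\sum_iR_ix+\lambda x-u\Big\|\le3n\sqrt\epsilon.$$

In particular $\|x\|\le2/\lambda\le\kappa$.

Append a verification round. Party $i$ writes a vector $y_i$ from a net of the ball of radius $\|x\|$, chosen so that $\|y_i-R_ix\|\le\zeta\|x\|$. A net of size $(3/\zeta)^d$ suffices. The protocol now uses $bd$ bits, where

$$b=B/d+O(n\ln(1/\epsilon)).\tag{7}$$

We may assume $B\le d\sqrt{n\kappa}\ln(1/\epsilon)$, so Lemma 1 applies by (3). Since $2/3+0.9>1$, some augmented board satisfies both its conclusions and

$$\|x\|\le\kappa,\qquad\Big\|\sum_iy_i+\lambda x-u\Big\|\le4n\sqrt\epsilon.\tag{8}$$

Fix this board. From (8) and $\|y_i\|\le\|x\|$ we get $\|x\|\ge1/(4n)$.

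Every $R_i$ consistent with the board has $\|R_ix-y_i\|\le\sqrt\epsilon$. Since $R_i$ is a projection, it also has $\|R_iy_i-y_i\|\le\sqrt\epsilon$. Both inequalities pass to the mean $H_i$. Write $\alpha=1/n$ and $\beta=1-\alpha\ge1/2$. By (a),

$$\|(\alpha I+M_i)x-y_i\|\le2\sqrt\epsilon,\qquad\|(\alpha I+M_i)y_i-y_i\|\le2\sqrt\epsilon.\tag{9}$$

**Singular values.** Put $N_i=E_iM_i(I-E_i)$ and $K=N^\top/\beta$. The spectrum of $M_i$ lies in $[-\alpha-\zeta,\beta+\zeta]$. If $E_iv=0$, then (b) gives $v^\top M_iv=0$ and $N_iv=M_iv$. Suppose that $v$ is also orthogonal to all eigenvectors of $M_i$ with eigenvalue above $t>0$. Expanding $v^\top(M_i+(\alpha+\zeta)I)(tI-M_i)v\ge0$ yields

$$\|N_iv\|^2\le(\alpha+\zeta)\,t\,\|v\|^2.\tag{10}$$

First take $t=\beta+\zeta$. This gives $\|N_i\|^2\le\min\{2\alpha,\ \alpha\beta(1+n\zeta)^2\}$. The $N_i$ have orthogonal ranges, $\sum_i(I-E_i)=(n-1)I$, and $(n-1)\alpha=\beta$. Therefore

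$$\|K\|\le1+n\zeta\le1+\sqrt\lambda\le2.\tag{11}$$

Next take $t=2^{-11}$, and let $r_i$ count the eigenvalues of $M_i$ above $t$. By (a), (5) and $\zeta\le t/2$, we have $\sum_ir_i=O(b)$. By (10), we can write $N_i=N_i'+N_i''$, both terms mapping into the range of $E_i$, with

$$\operatorname{rank}N_i'\le r_i,\qquad\|N_i'\|^2\le2\alpha,\qquad\|N_i''\|^2\le2\alpha t.$$

Consequently $\|\sum_iN_i''\|/\beta\le1/16$ and $\|\sum_iN_i'\|_F^2=O(b/n)$. The number $r$ of singular values of $K$ above $1/8$ thus satisfies

$$r=O(b/n).\tag{12}$$

**An equation for the output.** Let $g=\sum_iE_iy_i$ and $g'=\sum_i(I-E_i)y_i$. By (b), $(I-E_i)M_i=N_i^\top$. Also $N_i^\top y_i=N_i^\top g$. Apply $I-E_i$ to the vectors in (9) and sum over $i$. Together with (8), this gives

$$\|g'-\beta(I+K)x\|\le2n\sqrt\epsilon,\qquad\|g'-Kg\|\le4n\sqrt\epsilon,\qquad\|g+g'+\lambda x-u\|\le4n\sqrt\epsilon.$$

Multiply the third vector by $K$, use $Ku=0$, and eliminate $g$ and $g'$ with the first two inequalities. We obtain

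$$\|\beta(I+K)^2x+\lambda Kx\|\le18n\sqrt\epsilon.$$

Define $\nu>1$ by $\nu+1/\nu=2+\lambda/\beta$. Then $\nu\le e^{\sqrt{2\lambda}}\le3/2$, and

$$\|(I+\nu K)(I+K/\nu)x\|\le36n\sqrt\epsilon.\tag{13}$$

Let $k_0=17r+1$. We bound $\|K^k\|$ by (11) for $k<4k_0$, and by Lemma 2 otherwise. Since $\nu2^{-3/4}<0.9$,

$$\sum_{k\ge0}\nu^k\|K^k\|\le4k_0e^{12k_0\sqrt\lambda}+\sum_{k\ge0}0.9^k\le14k_0e^{12k_0\sqrt\lambda}.$$

This bounds the norm of the inverse of each factor in (13). Using $k_0^2\le\kappa e^{2k_0\sqrt\lambda}$, we conclude that

$$\frac1{4n}\le\|x\|\le36\cdot14^2\,n\kappa\sqrt\epsilon\;e^{26k_0\sqrt\lambda}.$$

By (3), $e^{26k_0\sqrt\lambda}\ge\epsilon^{-1/4}$. Hence $r=\Omega(\sqrt{\kappa/n}\ln(1/\epsilon))$, and (12) gives $b=\Omega(\sqrt{n\kappa}\ln(1/\epsilon))$. Because $\kappa/n$ is large, the verification term in (7) is at most half of this bound. The theorem follows. □

**Theorem 2.** *Under (3), the procedure in Figure 1, with a suitable $m$ and stopped before it exceeds $6m/n$ refreshes, solves every instance of (1) using $O(d(n+\sqrt{n\kappa})\ln(1/\epsilon))$ bits.*

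*Proof.* Condition on the start of an iteration, and let $z^+$ denote the updated $z$. Define

$$D=P(\tilde w)-P(w)-\nabla P(w)^\top(\tilde w-w),\qquad\sigma=\frac1n\sum_i\|h_i-\nabla\psi_i(\tilde w)\|^2.$$

Smoothness and convexity give $n^{-1}\sum_i\|\nabla\psi_i(w)-\nabla\psi_i(\tilde w)\|^2\le2D$. By (4), $\mathbb Ev=\nabla P(w)$ and

$$\mathbb E\|v-\nabla P(w)\|^2\le5D+3\sigma+\tau^2.$$

Since $y-w=\theta(z^+-z)$, smoothness and Young's inequality give

$$P(y)\le P(w)+\theta v^\top(z^+-z)+\tfrac1{20}\|v-\nabla P(w)\|^2+\tfrac{11}2\|y-w\|^2.$$

The point $z^+$ minimizes $v^\top a+\frac\gamma2\|a-w\|^2+\frac1{2\eta}\|a-z\|^2$ over $a$. With $A=6\theta^2(1+\eta\gamma)$, it follows that

$$\theta v^\top(z^+-z)+6\|y-w\|^2+A\|z^+-w_*\|^2\le\theta v^\top(w_*-z)+\tfrac{\theta\gamma}2\|w_*-w\|^2+6\theta^2\|z-w_*\|^2.$$

Combine these inequalities, using strong convexity and $\theta(w_*-z)=\theta(w_*-w)+(1-\theta)(\tilde w-w)$:

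$$\begin{aligned}\mathbb E\big[P(y)-P(w_*)+A\|z^+-w_*\|^2\big]\le{}&(1-\theta)[P(\tilde w)-P(w_*)]+6\theta^2\|z-w_*\|^2\\&-\tfrac14D-\tfrac12\mathbb E\|y-w\|^2+\tfrac1{20}(3\sigma+\tau^2).\end{aligned}$$

Let $G=P(\tilde w)-P(w_*)+\sigma/2$, and let $\sigma'$ and $G'$ be the values after a refresh. By (4),

$$\mathbb E\sigma'\le\tfrac3{16}\big(\mathbb E\|y-w\|^2+2D+\sigma\big)+\tfrac1{16}\tau^2.$$

Adding half of this to the previous inequality gives

$$\mathbb E\big[G'+A\|z^+-w_*\|^2\big]\le(1-\theta)G+6\theta^2\|z-w_*\|^2+\tau^2.$$

A refresh occurs with probability $1/n$, so $\Psi=nG+A\|z-w_*\|^2$ satisfies

$$\mathbb E\Psi^+\le\max\Big(1-\frac\theta n,\frac1{1+\eta\gamma}\Big)\Psi+\tau^2\le\Big(1-\frac1{13(n+\sqrt{n\kappa})}\Big)\Psi+\tau^2.$$

Initially $\Psi\le2n\kappa^2$. Without the cap on refreshes, the expected error is therefore at most $\epsilon/6$ for some $m=O((n+\sqrt{n\kappa})\ln(1/\epsilon))$. By Markov's inequality, with probability at least $2/3$ the error is at most $\epsilon$ and the cap is respected.

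There are at most $7m$ messages. Each iteration multiplies $1+\max(\|z\|,\|\tilde w\|,\max_i\|h_i\|)$ by $O(\kappa)$. Hence each exponent takes $O(\ln(d+m\ln(2\kappa)))=O(d)$ bits, and so does each message. □

For two parties, the theorems give $\Theta(d\sqrt\kappa\ln(1/\epsilon))$ bits under (3). This is the cost of accelerated gradient descent with a constant number of bits per coordinate. No combination of local computation and compression improves its order in the worst case.

## 4 Arbitrary Protocols as Krylov Methods

In a Krylov method, a party applies its matrix to a known vector and thereby contributes a new direction. Lemma 1 says that every protocol looks like this at the level of conditional means. The range of $E_i$ consists of the directions contributed by party $i$, and $N$ maps older directions to newer ones.

Chewi et al. [2023] give a reduction to Krylov methods for matrix-vector queries. For general messages, we first need to prevent a party from revealing a large correlation between directions that are already known. Our way of doing so is related to conditioning arguments [Montanari, 2008, Raghavendra and Tan, 2012] and to density restoration in communication complexity [Göös et al., 2017].

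We use one fact about random projections. Haar measure on $SO(d)$ satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{O(\ell^2/d)}$ for every $f$ that is $\ell$-Lipschitz in the Frobenius norm [Meckes, 2019, Chapter 5]. Since $\mathbb ER_i=I/n$, there is an absolute constant $c_0\ge1$ such that, for all matrices $Z$,

$$\mathbb E\exp\langle Z,R_i-I/n\rangle\le\exp(c_0\|Z\|_F^2/d).\tag{14}$$

*Proof of Lemma 1.* The inputs leading to any partial board form a product set. Thus the $R_i$ remain independent given the board, and a bit changes only its writer's conditional law. Let $H_i$ denote the current conditional means, and put $\Phi=\sum_i\|H_i-I/n\|_F^2$.

At a board of probability $p$, apply Jensen's inequality and (14) with $Z_i=t(H_i-I/n)$. This gives $t\Phi\le\ln(1/p)+c_0t^2\Phi/d$. Taking $t=d/(2c_0)$, we obtain

$$\Phi\le(4c_0/d)\ln(1/p).\tag{15}$$

**Extra messages.** Let $\delta=d^{-1/3}$. Call party $i$ *settled* if

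$$\Pr\big(x^\top(R_i-H_i)y>\delta\mid\text{board}\big)\le d^{-10}\quad\text{for all unit }x,y.$$

All parties are initially settled by (14). After each original bit, and for as long as its writer is unsettled, choose a violating pair $x,y$ as a function of the board. The writer then announces whether $x^\top(R_i-H_i)y>\delta$. The original protocol ignores these extra bits.

The $H_i$ are martingales, so every bit increases $\mathbb E\Phi$ by the expected squared Frobenius norm of the change in its writer's mean. An extra bit whose event has probability $q>d^{-10}$ contributes at least $q\delta^2$. Its entropy is at most $q\ln(ed^{10})$.

Let $\Phi_\ell$ be the value after $\ell$ bits, or at termination if that is earlier. By (15) and the chain rule for entropy,

$$\mathbb E\Phi_\ell\le\frac{4c_0}d\Big(bd+\delta^{-2}\ln(ed^{10})\,\mathbb E\Phi_\ell\Big)\le4c_0b+\tfrac12\mathbb E\Phi_\ell.$$

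Thus $\mathbb E\Phi_\ell\le8c_0b$ for all $\ell$. Each extra bit contributes at least $d^{-10}\delta^2$, so the augmented protocol terminates almost surely.

A *step* is an original bit together with the extra bits that follow it. By padding, assume that there are exactly $T=\lfloor bd\rfloor$ steps. Let $\mathcal F_t$ and $H_i(t)$ be the board and the means after step $t$. All parties are settled at these times, and only one mean changes in each step.

**Checkpoints.** Let $s_0=0$. While $s_{k-1}<T$, let $s_k$ be the first $t>s_{k-1}$ with

$$\sum_i\|H_i(t)-H_i(s_{k-1})\|_F^2>\zeta^2/4,$$

or $T$ if there is none. Put $Y=\sum_{k,i}\|H_i(s_k)-H_i(s_{k-1})\|_F^2$. Orthogonality of martingale increments gives $\mathbb EY=\mathbb E\Phi\le8c_0b$, where $\Phi$ is now the final value. With probability at least $0.95$,

$$Y+\Phi\le b_1:=320c_0b.\tag{16}$$

This implies (5).

List $0$ and all the times $s_k-1$ and $s_k$, for $k\ge1$, as *checkpoints* $0=t_0<\dots<t_J=T$. Set $\Delta_{i,a}=H_i(t_a)-H_i(t_{a-1})$. Call interval $a$ *single* if it consists of one step. Every other interval satisfies $\|\Delta_{i,a}\|\le\zeta/2$ for all $i$. Under (16),

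$$J\le J_0:=16b_1/\zeta^2,\qquad\|\Delta_{i,a}\|_F\le2\sqrt{b_1}.$$

Let $\xi=\zeta/(14\sqrt nJ_0)$ and $V_0=\operatorname{span}(u)$. Obtain $V_a$ from $V_{a-1}$ by adding all eigenvectors of $\Delta_{1,a},\dots,\Delta_{n,a}$ whose eigenvalues exceed $\xi$ in absolute value. If $Q_a$ is the projection onto $V_a$, then

$$\|(I-Q_a)\Delta_{i,a}\|\le\xi.\tag{17}$$

Under (16), $\dim V_J\le m_0:=1+4nJ_0b_1/\xi^2$. Since $m_0/\xi^2=O(n^3b^6/\zeta^{14})$, the assumption on $d$ gives $2\delta m_0\le\xi^2$.

**Near orthogonality.** Checkpoints need not be stopping times, so we take a union bound over all times. For $s<T$, let $V(s)$ be the last subspace produced by the construction above from the following checkpoints: $0$, the times $s_k-1$ and $s_k$ with $0<s_k\le s$, and $s$ itself. This space is determined by $\mathcal F_s$, and $V(t_a)=V_a$ for $a<J$. Choose an orthonormal basis of it as a function of $\mathcal F_s$.

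For basis vectors $x,y$ and $i\ne j$, let $X$ be either

$$x^\top(R_i-H_i(s))y\qquad\text{or}\qquad x^\top(R_i-H_i(s))(R_j-H_j(s))y.$$

In both cases $|X|\le1$ and $\Pr(|X|>\delta\mid\mathcal F_s)\le2d^{-10}$. In the second case, this follows by also conditioning on $R_j$, which is conditionally independent of $R_i$. Hence $\mathbb E(|X|-\delta)_+\le2d^{-10}$. Jensen's and Markov's inequalities give, for $t>s$,

$$\Pr\big(|\mathbb E[X\mid\mathcal F_t]|>2\delta\big)\le2d^{-10}/\delta.$$

By conditional independence, $\mathbb E[X\mid\mathcal F_t]$ is obtained by replacing $R_i,R_j$ with $H_i(t),H_j(t)$. There are at most $T^2n^2d^2\le d^8$ choices of times, parties and basis indices. Thus, with probability at least $0.9$, both (16) and the following bounds hold for all $a$ and $i\ne j$:

$$\|Q_{a-1}\Delta_{i,a}Q_{a-1}\|\le\xi^2,\qquad\|Q_{a-1}\Delta_{i,a}\Delta_{j,a}Q_{a-1}\|\le\xi^2.\tag{18}$$

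Fix such a board. The rest of the proof is linear algebra.

**Exact orthogonality.** Let $W_a=V_a\cap V_{a-1}^\perp$, with projection $\Pi_a=Q_a-Q_{a-1}$, and put

$$G_{i,a}=\Pi_a\Delta_{i,a}Q_{a-1},\qquad D_{i,a}=\Pi_a\Delta_{i,a}\Pi_a.$$

From (17) and (18), using $\Pi_a=I-Q_{a-1}-(I-Q_a)$ for the second bound, we get

$$\|\Delta_{i,a}-G_{i,a}-G_{i,a}^\top-D_{i,a}\|\le3\xi,\qquad\|G_{i,a}^\top G_{j,a}\|\le3\xi^2\quad(i\ne j).\tag{19}$$

Fix $a$ and consider $Z=[G_{1,a}\ \cdots\ G_{n,a}]$ as a map from $V_{a-1}^n$ to $W_a$. If $\Gamma$ is the block diagonal part of $Z^\top Z$, then $\|Z^\top Z-\Gamma\|\le3n\xi^2$.

Enlarge $W_a$ to a space $\widetilde W_a$ by adding new dimensions orthogonal to everything else. With enough such dimensions, $Z=U(Z^\top Z)^{1/2}$ for an isometry $U$ into $\widetilde W_a$. Define

$$[\widetilde G_{1,a}\ \cdots\ \widetilde G_{n,a}]=U\Gamma^{1/2},$$

and extend these maps by zero on $V_{a-1}^\perp$. Their ranges are mutually orthogonal. The inequality $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$ for positive semidefinite matrices [Bhatia, 1997, Theorem X.1.1] gives

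$$\|\widetilde G_{i,a}-G_{i,a}\|\le\sqrt{3n}\,\xi.\tag{20}$$

Split $\widetilde W_a$ into $n$ orthogonal pieces, with piece $i$ containing the range of $\widetilde G_{i,a}$. In a single interval, only the writer has a nonzero increment, and we give all of $\widetilde W_a$ to that party. Give $\widetilde W_0=V_0$ and $\widetilde W_{J+1}=\mathbb R^d\cap V_J^\perp$ to party 1. Let $E_i$ project onto the sum of the pieces of party $i$, and set

$$M_i=\sum_a(\widetilde G_{i,a}+\widetilde G_{i,a}^\top)+\sum_{a\text{ single}}D_{i,a}.$$

The omitted terms $D_{i,a}$ act on mutually orthogonal spaces, so their sum has norm at most $\zeta/2$. By (19) and (20), the other errors total at most $7\sqrt nJ\xi\le\zeta/2$. Since $H_i(T)-I/n=\sum_a\Delta_{i,a}$, this proves (a).

The operator $I-E_i$ annihilates the ranges of all $\widetilde G_{i,a}$ and of the retained $D_{i,a}$. This proves (b), and shows that

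$$N=\sum_{i,a}\widetilde G_{i,a}(I-E_i).$$

Each $E_i$ preserves every $\widetilde W_a$. Therefore $N$ maps $\widetilde W_a$ into $\bigoplus_{a'>a}\widetilde W_{a'}$. It is nilpotent and its range is orthogonal to $u$, which proves (c). □

## 5 Storage

We return to the question in the introduction. Consider a method that retains $S$ bits between visits. Before each visit, it chooses an index $i$ from its state, the time, and a free random string. It then receives a complete description of $\psi_i$ and computes a new state arbitrarily. Its output depends on the final state and the random string.

**Corollary 1.** *Assume (3), and suppose that such a method solves all the quadratic instances in Theorem 1 with $T$ visits. Then*

$$TS\ge c\,d\,(n+\sqrt{n\kappa})\ln(1/\epsilon).$$

*If $n$ is even and the visits consist of $p$ passes in the order $1,\dots,n$, then also*

$$pS\ge(c/2)\,d\sqrt\kappa\,\ln(1/\epsilon).$$

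*Proof.* For the first claim, let the visited party write the new state on the board, and apply Theorem 1. For the second, take a two-party instance and fill each half of the list with copies of one party's function. The parties simulate a pass by writing two states. □

A constant number of vectors with $O(\ln(1/\epsilon))$ bits per coordinate therefore requires $\Omega(n+\sqrt{n\kappa})$ visits. This is within a factor $O(\ln(1/\epsilon))$ of the gradient count of accelerated SVRG. With the same storage and the fixed order above, $\Omega(n\sqrt\kappa)$ visits are required.

After translation by the public vector $u/\lambda$, instance (6) is ridge regression, and each component is a block of $d/n$ examples. Large blocks are essential to the proof. Our results do not show a $\sqrt{n\kappa}$ bound when each component is a single example, since a party can then describe its component with about $d$ numbers.

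## 6 Conclusion

In the regime (3), the communication complexity of smooth and strongly convex finite sums is $\Theta(d(n+\sqrt{n\kappa})\ln(1/\epsilon))$. The rate of accelerated variance reduction is thus forced by the information that the components must exchange, whatever oracle is used to access them. Our proof needs a dimension that is a large power of $1/\epsilon$. We leave open the smallest dimension for which the bound holds.
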